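\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sel}{\mathbb{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ue}{\underline{e}}
\newcommand{\uL}{\underline{L}}
\newcommand{\uf}{\underline{f}}

\title{Short proofs of validity and cutoff accuracy\\ for selective randomization inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clinical trial is often used both to choose a subgroup and to test the treatment effect within it.
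\citet{gao} gives two guarantees for doing so with a randomization test: the test is valid after any ``self-contained'' selection, and a scan through batches of units finds the biomarker cutoff with error of order $n^{-1/3}\sqrt{\log n}$.
We give simpler proofs of both under the original assumptions.
Validity follows by looking at one assignment, the least extreme of those rejected.
The argument needs no stopping time and no general theorem on conditional tests, and it covers every self-contained selection, whereas the original proof is written for the scan.
The rate follows from one inequality for the sign of a sum, with no uniform approximation of the batch effects and no separate event for the spacing of the biomarkers.
This proof also lowers the failure probability to $2n^{-2/3}$ and removes the logarithm from the overshoot of the cutoff.
\end{abstract}

\section{Introduction}

A treatment may help only those patients whose biomarker lies above some cutoff.
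When the cutoff is unknown, one would like to learn it from a trial and then test the effect above it in the same trial.
Randomization tests \citep{fisher} suit this task because they rely on the design alone, but their usual guarantee requires the subgroup to be fixed in advance.

\citet{gao} removes this requirement for \emph{self-contained} selections, which do not change when treatments are reassigned inside the selected subgroup.
The central result of that paper, its Proposition~4.1, is type~I error control conditional on the selection.
Its Proposition~4.2 bounds the error of the cutoff chosen by a scan in increasing order of the biomarker.

However, both proofs keep track of more than their conclusions need.
The first follows the order in which units are revealed.
The second controls the estimation error in every batch, although the scan reacts only to signs.
In this paper, we prove both results without this bookkeeping.
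The only external result we use is Hoeffding's inequality, and only for the cutoff.

\subsection{Motivating example: a selection that is not sequential}\label{sec:motivating}

Take three units and select a subgroup from the assignment $z_1z_2z_3$ as follows.
\[
\begin{array}{c|cccc}
\text{assignment} & 001,\ 101 & 100,\ 110 & 010,\ 011 & 000,\ 111\\ \hline
\text{subgroup} & \{1\} & \{2\} & \{3\} & \emptyset
\end{array}
\]
Flipping the treatment of the selected unit never changes the subgroup, so the rule is self-contained.
Yet no deterministic procedure can implement it by revealing units in turn and selecting among the rest.
The first unit revealed could never be selected, and here each unit sometimes is.
This is a standard partition of the cube into subcubes that comes from no decision tree; see \citet{kothari} and \citet{kohler} for such partitions.
It suggests proving validity straight from the definition, with no reference to time.

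\subsection{Proof overview}

\begin{enumerate}
\item \textbf{Validity.}
The proof of \citet{gao} expresses the cutoff as a stopping time and partitions the assignments by their revealed prefixes.
It matches the cells with the reference sets of the test by two inclusions, one of them by contradiction, and then appeals to the validity theorem of \citet{zhangzhao}.
We fix the subgroup and the treatments outside it.
The definition then says that selection imposes no further constraint on the assignment.
All rejected assignments are counted in the p-value of the least extreme one among them, so their total probability is at most $\alpha$.

\item \textbf{Cutoff.}
The proof of \citet{gao} intersects two events, each obtained from its own concentration bound.
On one, all batch estimates are close to their means.
On the other, a window above the true cutoff contains a whole batch.
We use a single fact: a sum over $d$ units, all at least a fixed distance to one side of the true cutoff, has the wrong sign with probability at most $e^{-ad}$, where $a$ depends on the distance.
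Stopping early requires a wrong sign in one batch.
Stopping late requires a wrong sign in the \emph{pooled} batches of the window.
The number $N$ of units in the window is binomial, so $\EE[e^{-aN}]$ is explicit, and a sparse window needs no separate treatment.
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:setup} gives the setting and related work, and Section~\ref{sec:method} recalls the procedure.
The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:discussion}.
Appendix~\ref{sec:proofs} contains the complete proofs.

\medskip
\noindent\textbf{Notations.}
Write $[n]=\{1,\dots,n\}$.
A set $A\subseteq[n]$ has size $|A|$ and complement $A^c$, and $z_A=(z_i)_{i\in A}$.
Omitting the unit index gives the full vector, as in $S=(S_1,\dots,S_n)$.
Logarithms are natural.

\section{Problem formulation}\label{sec:setup}

\subsection{Potential outcome model}

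Each unit $i\in[n]$ has a biomarker $S_i\in\mathbb{R}$ and potential outcomes $Y_i(0)$ and $Y_i(1)$.
These quantities, over all units, form $W$.
The unit receives treatment $Z_i\in\{0,1\}$ and shows the outcome $Y_i=Y_i(Z_i)$.

\subsection{Randomization inference}

Given $W$, the assignment $Z$ has a known law $\pi$ on $\{0,1\}^n$.
We assume nothing else about $\pi$.
For a subgroup $A$, the null hypothesis $H_A$ says that $Y_i(1)=Y_i(0)$ for all $i\in A$.
When the subgroup $\hS$ is chosen from the data, we want the test of $H_{\hS}$ to keep its level given both $W$ and $\hS$.

\subsection{Benefiting subgroup}

When the units are drawn from a population, put
\[
\tau(s)=\EE[Y_i(1)-Y_i(0)\mid S_i=s],\qquad s^*=\sup\{s:\tau(s)\le0\}.
\]
The target of selection is the set of units with $S_i>s^*$.

\subsection{Literature}

\subsubsection{Conditional randomization tests}

Testing within the cells of a partition of the assignments is a well-established device \citep{hennessy,zhangzhao}.
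\citet{basse} allow random conditioning events, and \citet{freidling} condition on selections made in adaptive experiments.
Validity within a cell is commonly derived from the probability integral transform.
We instead pick an extreme rejected point, as in the proof of Lemma~3 in the arXiv version of \citet{harrison}.

\subsubsection{Stopping sets}

The complement of a self-contained selection is what probabilists call a stopping set.
The first step of our validity proof is a finite form of the strong Markov property for such sets; see \citet{rozanov} for random fields and \citet{khezeli} for Poisson processes.
Both ingredients of that proof are therefore known.
Our point is that, applied directly, they replace the whole original argument together with the theorem it cites.

\subsubsection{Data-driven subgroups}

\citet{zhanggao} and \citet{cheng} also reveal some units adaptively and keep the others for inference.
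The latter obtain the conditional law of the remaining units by recursion over the revealing steps, under independent sampling.
For the two propositions below, the only earlier proofs we know are those of \citet{gao}.
From that analysis of the cutoff we keep the split into early and late stopping, the union bound on the early side, the use of Hoeffding's inequality, and the window above $s^*$.
What we add is the pooling of the window, followed by exact averaging over its size.

\section{Method}\label{sec:method}

The definition and procedures in this section are due to \citet{gao}.

\subsection{Subgroup selection}

A selection is a map $(z,w)\mapsto\Sel(z;w)\subseteq[n]$, and the selected subgroup is $\hS=\Sel(Z;W)$.

\begin{definition}[Self-contained selection]\label{def:sc}
The map $\Sel$ is self-contained if, for all $w,z,z'$ and $A$,
\[
\Sel(z;w)=A\ \text{ and }\ z'_{A^c}=z_{A^c}\quad\Longrightarrow\quad\Sel(z';w)=A.
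\]
\end{definition}

\begin{example}[Batch scan]\label{ex:scan}
Sort the units by increasing biomarker, breaking ties by index.
Cut the list at fixed positions into $k=\lfloor n^{1/3}\rfloor$ consecutive batches $\calB_1,\dots,\calB_k$, each of size $m$ or $m+1$, where $m=\lfloor n/k\rfloor$.
With $e(S_i)$ the treatment probability of unit $i$, set
\begin{equation}\label{eq:X}
X_i=\frac{Z_iY_i}{e(S_i)}-\frac{(1-Z_i)Y_i}{1-e(S_i)}.
\end{equation}
Let $\hat s$ be the largest biomarker in the first batch with $\sum_{i\in\calB_j}X_i>0$, and select $\hS=\{i:S_i>\hat s\}$.
If no batch has a positive sum, put $\hat s=\infty$.\footnote{Our error bound thus counts this case as a failure, so it also holds under any other convention. When $n$ is a cube, there are exactly $n^{1/3}$ batches of equal size.}
The scan never reads the treatment or outcome of a selected unit, so it is self-contained.
\end{example}

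\subsection{Conditional randomization test}

Let $T(z,w)$ be any real statistic.
The test redraws the assignment while holding the unselected treatments fixed.
For $z$ in the support of $\pi$ and $A=\Sel(z;W)$, its p-value is
\begin{equation}\label{eq:p}
P(z,W)=\pi\bigl(\{z':T(z',W)\le T(z,W)\}\bigm|\{z':z'_{A^c}=z_{A^c}\}\bigr).
\end{equation}
Replacing $T$ by $-T$ gives the upper-tailed test.

In applications $T(z',W)$ depends on $W$ only through $S$ and the outcomes $Y_i(z'_i)$.
Write $P_c$ for the value of \eqref{eq:p} at $z=Z$ when these outcomes are imputed as $Y_i+c(z'_i-Z_i)$.
If every unit of $\hS$ has effect $c$, the imputation is exact for all $z'$ that agree with $Z$ outside $\hS$, and so $P_c=P(Z,W)$.
In particular, $P(Z,W)$ can be computed from the data under $H_{\hS}$.

\section{Theoretical properties}\label{sec:theory}

The two propositions carry the same numbers as in \citet{gao}.

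\subsection{Validity}

\begin{proposition}[Conditional type I error control]\label{prop:valid}
For every design $\pi$, statistic $T$, self-contained selection $\Sel$ and $\alpha\in[0,1]$,
\[
\PP\bigl(P(Z,W)\le\alpha\bigm|W,\hS\bigr)\le\alpha
\qquad\text{and}\qquad
\PP\bigl(P(Z,W)\le\alpha\bigr)\le\alpha.
\]
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}.
Randomized selections are covered too: if the seed is independent of $(Z,W)$ and the selection is self-contained for each seed, include the seed in $W$.
Since $P_c=P(Z,W)$ at the true effect, we also recover the coverage statement of \citet{gao}.

\begin{corollary}
On the event that all units of $\hS$ have the same effect $c^*$, the set $\{c:P_c\ge\alpha\}$ contains $c^*$ with probability at least $1-\alpha$ given $W$ and $\hS$.
\end{corollary}

\subsection{Power analysis}

Now let the vectors $(S_i,Y_i(0),Y_i(1),Z_i)$ be independent and identically distributed.
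Given $S_i$, let $Z_i$ be Bernoulli with parameter $e(S_i)$ and independent of the potential outcomes.
This includes the super-population model of \citet{gao}, whose additive error structure we do not need.

\begin{proposition}[Accuracy of the cutoff]\label{prop:rate}
Suppose that, for positive constants $\ue,B,\delta,\uL,\uf$ and a neighborhood $\calN$ of $s^*\in\mathbb{R}$:
\begin{enumerate}
\item $\ue\le e(s)\le1-\ue$ for all $s$;
\item $|Y_i(0)|,|Y_i(1)|\le B$;
\item
\begin{enumerate}
\item outside $\calN$, we have $\tau<-\delta$ to the left of $s^*$ and $\tau>\delta$ to the right;
\item $\tau(s)-\tau(s')\ge\uL(s-s')$ whenever $s'<s$ both lie in $\calN$;
\item on $\calN$, the biomarker has a density of at least $\uf$.
\end{enumerate}
\end{enumerate}
Put $K=B/\ue$ and $C_1=\max\{4K/\uL,\,24/\uf\}$.
For all sufficiently large $n$, the cutoff of Example~\ref{ex:scan} satisfies
\begin{equation}\label{eq:rate}
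\PP\Bigl(|\hat s-s^*|\le C_1\frac{\sqrt{\log n}}{n^{1/3}}\Bigr)\ge1-2n^{-2/3}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}.
The original statement has $1-n^{-1/6}-e^{-C_2n^{1/3}}$ on the right.
Because $2n^{-2/3}\le n^{-1/6}$ for $n\ge4$, it follows from \eqref{eq:rate} for every $C_2>0$.

\begin{remark}
The original proposition concerns sums of \eqref{eq:X}, as ours does.
Its proof instead divides the outcome totals of the two arms by $\sum e(S_i)$ and $\sum(1-e(S_i))$, which gives the same stopping rule when $e$ is constant.
We work with \eqref{eq:X} throughout, so $e$ may vary.
\end{remark}

\section{Discussion}\label{sec:discussion}

Validity uses only that the selection is constant on each reference set of the test.
Any other selection rule, whether sequential or not, is therefore covered once Definition~\ref{def:sc} has been checked.
The rule of Section~\ref{sec:motivating} is an instance.

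The analysis of the cutoff shows where its logarithm comes from.
One wrong batch can cause an early stop, and the logarithm pays for the number of batches.
A late stop needs every batch in a window to be wrong, which is much less likely.
Indeed, taking $r=tn^{-1/3}$ in \eqref{eq:late} below gives
\[
\PP\bigl(\hat s>s^*+2tn^{-1/3}\bigr)\le\exp\Bigl(-\frac{\uf\,\uL^2t^3}{12K^2}\Bigr)
\]
for each $t\ge12/\uf$ and all large $n$.
So the overshoot, which is the error that excludes benefiting units, is of order $n^{-1/3}$ in probability.

\begin{thebibliography}{99}

\bibitem[Basse et~al.(2019)]{basse}
Basse, G.~W., A.~Feller, and P.~Toulis (2019).
Randomization tests of causal effects under interference.
\emph{Biometrika} 106, 487--494.

\bibitem[Cheng et~al.(2025)]{cheng}
Cheng, N., A.~Spector, and L.~Janson (2025).
Chiseling: powerful and valid subgroup selection via interactive machine learning.
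arXiv:2509.19490.

\bibitem[Fisher(1935)]{fisher}
Fisher, R.~A. (1935).
\emph{The Design of Experiments}. Oliver and Boyd.

\bibitem[Freidling et~al.(2024)]{freidling}
Freidling, T., Q.~Zhao, and Z.~Gao (2024).
Selective randomization inference for adaptive experiments.
arXiv:2405.07026.

\bibitem[Gao(2025)]{gao}
Gao, Z. (2025).
Selective randomization inference for subgroup effects with continuous biomarkers.
arXiv:2504.19380.

\bibitem[Harrison(2012)]{harrison}
Harrison, M.~T. (2012).
Conservative hypothesis tests and confidence intervals using importance sampling.
\emph{Biometrika} 99, 57--69. arXiv:1004.2910.

\bibitem[Hennessy et~al.(2016)]{hennessy}
Hennessy, J., T.~Dasgupta, L.~Miratrix, C.~Pattanayak, and P.~Sarkar (2016).
A conditional randomization test to account for covariate imbalance in randomized experiments.
\emph{Journal of Causal Inference} 4, 61--80.

\bibitem[Hoeffding(1963)]{hoeffding}
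Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Khezeli(2026)]{khezeli}
Khezeli, A. (2026).
On stopping sets and continuous-time decision trees.
arXiv:2610.22011.

\bibitem[K\"ohler-Schindler and Steif(2024)]{kohler}
K\"ohler-Schindler, L. and J.~E. Steif (2024).
A study of distributional complexity measures for Boolean functions.
arXiv:2408.12995.

\bibitem[Kothari et~al.(2015)]{kothari}
Kothari, R., D.~Racicot-Desloges, and M.~Santha (2015).
Separating decision tree complexity from subcube partition complexity.
arXiv:1504.01339.

\bibitem[Rozanov(1982)]{rozanov}
Rozanov, Yu.~A. (1982).
\emph{Markov Random Fields}. Springer.

\bibitem[Zhang and Gao(2025)]{zhanggao}
Zhang, Y. and Z.~Gao (2025).
Adaptive sample splitting for randomization tests.
arXiv:2504.21572.

\bibitem[Zhang and Zhao(2023)]{zhangzhao}
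Zhang, Y. and Q.~Zhao (2023).
What is a randomization test?
\emph{Journal of the American Statistical Association} 118, 2928--2942.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Fix $W$ and drop it from the notation.
Condition on an event $\{\hS=A,\ Z_{A^c}=u\}$ of positive probability.
By Definition~\ref{def:sc}, every $z$ with $z_{A^c}=u$ selects $A$, so this event is just $\{Z_{A^c}=u\}$.
The conditional law $Q$ of $Z$ is therefore the reference law in \eqref{eq:p} for every $z$ in the support of $Q$.
Let $R$ be the set of such $z$ with $P(z)\le\alpha$.
Either $R$ is empty, or some $z^\circ\in R$ maximizes $T$ over $R$, and then
\[
Q(R)\le Q\{z:T(z)\le T(z^\circ)\}=P(z^\circ)\le\alpha .
\]
Averaging over $u$ gives the first claim, and averaging over $A$ and $W$ gives the second.
\end{proof}

For the second proof we recall \citet[Theorem~2]{hoeffding}.
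If $V$ is a sum of $d\ge1$ independent variables with values in $[-K,K]$ and $t>0$, then each of $\PP(V-\EE V\ge t)$ and $\PP(V-\EE V\le-t)$ is at most $\exp\{-t^2/(2dK^2)\}$.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $r>0$ satisfy
\begin{equation}\label{eq:r}
I:=[s^*+r,\,s^*+2r]\subseteq\calN,\qquad \uL r\le\min\{\delta,K\},\qquad n\uf r\ge6m,
\end{equation}
and put $a=\uL^2r^2/(2K^2)\le1/2$.

\medskip
\noindent\emph{The sign inequality.}
We have $\tau(s)\le-\uL r$ for $s\le s^*-r$, and $\tau(s)\ge\uL r$ for $s\ge s^*+r$.
Outside $\calN$ this follows from 3(a).
Inside $\calN$, apply 3(b) to $s$ and points tending to $s^*$ at which $\tau\le0$ (for the first bound) or $\tau>0$ (for the second).
Such points exist by the definition of $s^*$.

Given $S$, the batches are fixed, and the $X_i$ are independent with means $\tau(S_i)$ and values in $[-K,K]$.
For any set $D$ of units determined by $S$, Hoeffding's inequality with $t=|D|\uL r$ thus gives
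\begin{equation}\label{eq:sign}
\begin{aligned}
\PP\Bigl(\sum_{i\in D}X_i\ge0\Bigm|S\Bigr)&\le e^{-a|D|}&&\text{if }S_i\le s^*-r\text{ for all }i\in D,\\
\PP\Bigl(\sum_{i\in D}X_i\le0\Bigm|S\Bigr)&\le e^{-a|D|}&&\text{if }S_i\ge s^*+r\text{ for all }i\in D.
\end{aligned}
\end{equation}
Both bounds are trivially true when $D$ is empty.

\medskip
\noindent\emph{Stopping early.}
If $\hat s\le s^*-r$, some batch with all biomarkers at most $s^*-r$ has a positive sum.
There are at most $k$ batches in that range, each with at least $m$ units, so \eqref{eq:sign} gives
\begin{equation}\label{eq:early}
\PP(\hat s\le s^*-r)\le ke^{-am}.
\end{equation}

\noindent\emph{Stopping late.}
Let $N$ count the units with $S_i\in I$.
It is binomial with $n$ trials and success probability $p\ge\uf r$, by 3(c).
Let $D$ be the union of the batches whose biomarkers all lie in $I$.
The $N$ units are consecutive in the sorted list, so at most two batches lie partly inside $I$, each with at most $m$ units there.
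Hence $|D|\ge N-2m$.
If $\hat s>s^*+2r$, the scan has passed every batch in $D$, so $\sum_{i\in D}X_i\le0$.
Applying \eqref{eq:sign} and averaging over $S$,
\begin{equation}\label{eq:late}
\begin{aligned}
\PP(\hat s>s^*+2r)
&\le\EE\bigl[e^{-a(N-2m)}\bigr]
=e^{2am}\bigl\{1-p(1-e^{-a})\bigr\}^n\\
&\le e^{2am-an\uf r/2}
\le e^{-an\uf r/6}
\le e^{-am}.
\end{aligned}
\end{equation}
The second line uses $1-x\le e^{-x}$, the bound $1-e^{-a}\ge a/2$ for $0\le a\le1$, and $n\uf r\ge6m$.

\medskip
\noindent\emph{Choice of $r$.}
Take $r=\tfrac12C_1n^{-1/3}\sqrt{\log n}$.
Since $r\to0$ and $n^{2/3}/2\le m\le2n^{2/3}$, condition \eqref{eq:r} holds for large $n$.
Also $C_1\ge4K/\uL$ gives $a\ge2n^{-2/3}\log n$, so $am\ge\log n$.
Adding \eqref{eq:early} and \eqref{eq:late},
\[
\PP(|\hat s-s^*|>2r)\le\frac{k+1}{n}\le2n^{-2/3}.\qedhere
\]
\end{proof}

\end{document}
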